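\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dv}{dv}
\DeclareMathOperator{\diag}{diag}
\def\W{\mathbf{W}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\eps{\varepsilon}

\begin{document}
\title{CUR Similarity Matrices, Hidden Blocks, and Hidden Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CUR similarity matrices of data from independent subspaces are block diagonal after a permutation. Dependence between the subspaces adds a term of low rank, and noise adds a term of small norm. We give a polynomial-time algorithm that finds this structure in an arbitrary matrix when the permutation is unknown. If a matrix of norm at most one is within squared Frobenius distance $\tau$ of a block diagonal matrix plus a matrix of rank $k$, the algorithm returns a decomposition of the same kind with slightly larger blocks, rank $k\cdot\mathrm{polylog}(n/\eta)$, and squared error $(\tau+\eta)\cdot\mathrm{polylog}(n/\eta)$. The number of blocks is unrestricted, and no incoherence or randomness is assumed. A guarantee of the same form holds for hierarchically semiseparable approximation with an unknown cluster tree.

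As an application, all but a small fraction of the points in a noisy union of subspaces can be clustered from one CUR similarity matrix, with no angle condition, when the subspaces overlap in an inverse polylogarithmic fraction of their total dimension. The proofs rest on an exact identity for superpositions of CUR similarity matrices.
\end{abstract}

\section{Introduction}

This paper follows two questions, one about clustering and one about compression. Each asks for an unknown ordering of the rows and columns of a matrix in which the off-diagonal blocks have low numerical rank.

The first comes from Aldroubi, Hamm, Koku, and Sekmen \cite{AHKS}. They showed that when the columns of $\W$ are generic points of independent subspaces, every CUR decomposition of $\W$ yields a similarity matrix whose diagonal blocks are the clusters. Their preferred choice is $R^\dagger R$, where $R$ consists of rows of $\W$; for clean data this is the shape interaction matrix of Costeira and Kanade \cite{CK}. For noisy data they combined many such matrices and cut the resulting graph. They asked for a theory of such procedures, and for methods that withstand both noise and dependence between the subspaces.

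Dependence is a different obstacle from noise \cite{ZI}. If the subspaces have dimensions $d_i$ and span a space of dimension $r$, then $R^\dagger R$ is a block diagonal matrix minus a projection of rank $\sum d_i-r$. Even a projection of small rank can outweigh the entries that hold a cluster together. A graph cut adds up the sizes of the entries that it crosses, whereas here one needs their rank.

The second question arises in scientific computing. Hierarchically semiseparable (HSS) matrices have low-rank off-diagonal blocks along a tree of index sets, and they are often stored through skeletons of the CUR type. Quasi-optimal approximation is possible once the tree is given \cite{Amsel}. For a matrix that comes with no geometry, the tree is chosen by heuristics \cite{GOFMM,PHDB}.

The guarantees we know for either question need further information. Diagonal or block diagonal plus low-rank decompositions have been studied with the blocks given \cite{SCPW,MMW}. Sparse plus low-rank decomposition allows an unknown support, but needs incoherence and a sufficiently sparse first term \cite{CSPW}. Sparse subspace clustering allows dependent subspaces under conditions on their affinities and on the spread of the points \cite{SC,SEC}. Algebraic clustering takes time exponential in the number of subspaces \cite{GPCA}. The branch-width algorithms of \cite{OS,KO} find trees with off-diagonal blocks of exact rank $O(k)$, in time exponential in $k$. We know of no published polynomial-time algorithm that approximates an arbitrary matrix in either format, over all permutations, with polylogarithmic losses.

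\subsection{Paper Contributions}

\begin{itemize}
\item We approximate an arbitrary matrix by a block diagonal matrix plus a low-rank matrix, competing with all partitions at once (Theorem~\ref{thm:flat}). The losses in rank and error are polylogarithmic, however many blocks there are.
\item We do the same for HSS approximation, competing with all cluster trees (Theorem~\ref{thm:tree}).
\item We prove a clustering guarantee for the matrix $R^\dagger R$ of \cite{AHKS} that covers dependent subspaces, worst-case noise, and too few rows in $R$ (Theorem~\ref{thm:cluster}).
\item The main tool is a superposition of CUR similarity graphs whose cuts measure numerical rank. It is exact along any prescribed ordering, and it overestimates no cut by more than a polylogarithmic factor (Theorem~\ref{thm:interp}).
\end{itemize}

\subsection{Layout}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:avg} introduces the similarity graphs and discusses related work on cuts. The main theorems are stated in Section~\ref{sec:main} and specialized in Section~\ref{sec:cases}. Section~\ref{sec:proofs} contains the proofs, Section~\ref{sec:alg} collects the steps of the algorithm, and Section~\ref{sec:end} lists limitations and open problems.

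\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Basic Facts}

Matrices are real or complex, $\|\cdot\|$ is the spectral norm, and $\sigma_1\ge\sigma_2\ge\dots$ are singular values. Logarithms are natural unless marked, and constants in $O(\cdot)$ are absolute. An \emph{efficient algorithm} is a randomized algorithm whose expected running time is polynomial in the bit length of its rational input.

Let $V=\{1,\dots,n\}$, $n\ge2$, be a set of \emph{items}. A graph on $V$ is a symmetric array $H$ of nonnegative weights, and $\cut_H(A)=\sum_{i\in A,\,j\notin A}H_{ij}$. A matrix $D$ is \emph{block diagonal for a partition} of $V$ if $D_{ij}=0$ whenever $i$ and $j$ lie in different parts.

\begin{definition}[Forms and Coupling]
A \emph{form} on $V$ is a positive definite matrix $K$ in which each item owns one or two coordinates. For $X,Y\subset V$, let $K_{X,Y}$ be the corresponding block, let $K_X=K_{X,X}$, and let $\Pi_X$ be the projection onto the coordinates of $X$. For disjoint $X,Y$, put $K_{Y|X}=K_Y-K_{Y,X}K_X^{-1}K_{X,Y}$. With $h(A)=\log\det K_A$, the \emph{coupling} across $A$ is
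\[
\mu_K(A)=h(A)+h(A^c)-h(V).
\]
\end{definition}

Up to a constant factor, $\mu_K$ is Gaussian mutual information. The function $h$ is submodular (Koteljanskii's inequality), and the corresponding function for $K_{Y|X}$ is $A\mapsto h(X\cup A)-h(X)$. Let $V=X\sqcup Y$. Adding $h(A)\ge h(A\cap X)+h(X\cup A)-h(X)$ to the same inequality for $A^c$ gives
\begin{equation}\label{eq:chain}
\mu_{K_X}(A\cap X)+\mu_{K_{Y|X}}(A\cap Y)\le\mu_K(A).
\end{equation}
Rescaling the coordinates does not change $\mu_K$. If $I\preceq K\preceq\kappa I$, then the same bounds hold for $K_X$ and $K_{Y|X}$, and with $F=K_A^{-1/2}K_{A,A^c}K_{A^c}^{-1/2}$ we have
\begin{equation}\label{eq:crude}
\mu_K(A)=-\log\det(I-FF^*)\ge\|F\|_F^2\ge\kappa^{-2}\|K_{A,A^c}\|_F^2 .
\end{equation}

\begin{definition}[Soft Rank and Lift]
The \emph{soft rank} of a matrix $F$ is $\ell(F)=\log\det(I+FF^*)$. The \emph{lift} of an $n\times n$ matrix $B$ is the form
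\[
\cK(B)=T_BT_B^*=\begin{bmatrix}I&B^*\\B&I+BB^*\end{bmatrix},\qquad T_B=\begin{bmatrix}I&0\\B&I\end{bmatrix},
\]
in which item $i$ owns the coordinates $i$ and $n+i$.
\end{definition}

If $F=L+E$ with $\rank L\le k$, then $\sum_{j>k}\sigma_j(F)^2\le\|E\|_F^2$. Hence
\begin{equation}\label{eq:soft}
(\log2)\sum_j\min\{1,\sigma_j(F)^2\}\le\ell(F)\le k\log(1+\|F\|^2)+\|E\|_F^2 .
\end{equation}
Since $T_B^{-1}=T_{-B}$, the lift has condition number at most $(1+\|B\|)^4$. Taking a Schur complement shows that $\log\det\cK(B)_A=\ell(B_{A,A^c})$, so
\begin{equation}\label{eq:lift}
\mu_{\cK(B)}(A)=\ell(B_{A,A^c})+\ell(B_{A^c,A}).
\end{equation}

A semimetric $x$ on $V$ is of \emph{negative type} if $x_{ij}=\|v_i-v_j\|^2$ for some vectors $v_i$. We use the theorem of Arora, Rao, and Vazirani in its line-embedding form.

\begin{theorem}[\cite{ARV}; see also \cite{FHL}]\label{thm:arv}
There is an efficient algorithm that, given a semimetric $x$ of negative type on $V$, finds $f:V\to\mathbb R$ such that $|f_i-f_j|\le x_{ij}$ for all $i,j$ and $\sum_{i<j}|f_i-f_j|\ge\zeta^{-1}\sum_{i<j}x_{ij}$, where $\zeta=O(\sqrt{\log n})$.
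\end{theorem}

\subsection{Assumptions}\label{sec:assume}

The approximation theorems concern arbitrary matrices. For subspace clustering, the columns of the $m\times n$ matrix $\W$ are partitioned into clusters $A_1,\dots,A_M$, and $\W_X$ denotes the columns indexed by $X$. The columns in $A_i$ span a subspace $S_i$ of dimension $d_i\ge1$, and $|A_i|\ge4d_i$. Put $\theta=\min_id_i/|A_i|$.

\begin{definition}[$\gamma$-Generic Data]
Let $0<\gamma\le1$. The data are \emph{$\gamma$-generic} if, for every $i$ and every nonempty $X\subset A_i$,
\[
\sigma_q(\W_X)\ge\gamma\|\W_{A_i}\|,\qquad\text{where } q=\min\{d_i,\lceil|X|/2\rceil\}.
\]
\end{definition}

This condition concerns each cluster separately. Data that are generic in the sense of \cite{AHKS} satisfy it for some $\gamma>0$.

\section{Averages of CUR Similarity Matrices}\label{sec:avg}

Write a form as $K=F^*F$, and draw a set $R$ of rows of $F$, of any size, with probability proportional to $\det(RR^*)$. It is known \cite{DKM} that the mean of the CUR similarity matrix $R^\dagger R$ is
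\[
\Xi(K)=K(I+K)^{-1}.
\]
Dividing $K$ by $u>0$ changes the typical number of rows. We square the entries and integrate over $u$ to obtain the \emph{similarity graph}
\[
G(K)_{ij}=\int_0^\infty\|\Xi(K/u)_{ij}\|_F^2\,\frac{du}u=\int_0^\infty u\,\big\|\big((K+uI)^{-1}\big)_{ij}\big\|_F^2\,du\qquad(i\ne j).
\]
Averaging over rows, entrywise powers, and a sweep over ranks all appear in the heuristics of \cite{AHKS,JSL}.

No single graph can track $\mu_K$ on all cuts. For $K=I+\mathbf 1\mathbf 1^*$, every singleton has coupling at least $\log(4/3)$ and every set has coupling at most $\log(n+1)$. A graph whose cuts are bounded by $\mu_K$ therefore has total weight at most $2\log(n+1)$, and so has a vertex of degree $O(\log n/n)$. One can, however, match all the cuts along any one ordering.

\begin{theorem}\label{thm:interp}
Let $K$ be a form with condition number at most $\kappa$, and number the items in any order. There is a graph $H$ such that
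\begin{align*}
\cut_H(\{1,\dots,j\})&=\mu_K(\{1,\dots,j\})&&\text{for every }j,\\
\cut_H(A)&\le\beta\,\mu_K(A)&&\text{for every }A\subset V,
\end{align*}
where $\beta=9\lceil\log_2n\rceil\log(2\kappa)$. The graph $H$ is a nonnegative superposition of similarity graphs of rescaled forms $K_{Y|X}$. Its weights can be computed to $b$ bits in time polynomial in $b$ and the input length.
\end{theorem}

The theorem lets the rounding of graph partitioning be applied to $\mu_K$. Define
\[
\Phi(K)=\min_{\emptyset\ne A\subsetneq V}\frac{\mu_K(A)}{|A||A^c|}.
\]

\begin{proposition}\label{prop:cut}
There is an efficient algorithm that, given a form $K$ with condition number at most $\kappa$, finds $\emptyset\ne X\subsetneq V$ with $\mu_K(X)\le\alpha\,\Phi(K)\,|X||X^c|$, where $\alpha=O(\log^{3/2}n\,\log(2\kappa))$.
\end{proposition}

Log-determinants and mutual information were proposed as clustering objectives in \cite{MDHW,NJB}. For a general symmetric submodular function given by an oracle, Svitkina and Fleischer \cite{SF} showed that the best possible factor for this cut problem has order $\sqrt{n/\log n}$. Yoshida \cite{Yoshida} proved a Cheeger inequality that covers mutual information, with an additive error in its algorithmic form. Chen, Orecchia, and Tani \cite{COT} obtained the factor $O(\sqrt{\log n})$ for a different class, built from minima of two monotone submodular functions. The plan of certifying a cut function by a sequence of auxiliary graphs goes back to \cite{ARV,KRV}, and the use of line embeddings for cut functions other than edge cuts goes back to \cite{FHL}.

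\section{Hidden Blocks and Subspace Clustering}\label{sec:main}

We now state the main results. In the first two, $0<\eta\le1/2$ is an accuracy parameter and $\Lambda=\log(n/\eta)$.

\begin{theorem}\label{thm:flat}
There is an efficient algorithm with the following guarantee. Its input is an $n\times n$ matrix $B$ with $\|B\|\le1$, together with $s,k\ge1$, $0<\xi\le1$, and $\eta$. Its output is a partition of $V$ into parts of size at most $(1+\xi)s$, a matrix $\hat D$ that is block diagonal for it, and a matrix $\hat L$. Suppose that
\[
B=D+L+E,
\]
where $D$ is block diagonal for some partition into parts of size at most $s$, and $\rank L\le k$. Then
\[
\rank\hat L\le\rho\Lambda k,\qquad\|B-\hat D-\hat L\|_F^2\le\rho\,(\|E\|_F^2+\eta),\qquad\text{where }\rho=O(\xi^{-1}\Lambda\log^{5/2}n).
\]
\end{theorem}

A good algorithm for one cut does not give this by plain recursion. After $B$ is cut in two, each half may still contain a term of rank $k$, and paying for it in every piece leads to a rank of order $kn/s$. We avoid this by passing to a Schur complement of the lift on one side of every cut. The diagonal blocks $\hat D$ are then read off from the final Schur complements; in general they differ from those of $B$.

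A \emph{cluster tree} is a rooted binary tree with leaf set $V$, each node being identified with the set of leaves below it. A matrix $F$ has \emph{HSS rank} at most $k$ on the tree if $F_{A,A^c}$ and $F_{A^c,A}$ have rank at most $k$ for every node $A$.

\begin{theorem}\label{thm:tree}
There is an efficient algorithm that, given $B$ with $\|B\|\le1$, $k\ge1$, and $\eta$, finds a cluster tree of depth $O(\log n)$ and a matrix $\hat B$ of HSS rank $O(k\Lambda^2\log^{7/2}n)$ on it such that
\[
\|B-\hat B\|_F^2\le O(\Lambda\log^{7/2}n)\,\big(\|B-B^\circ\|_F^2+\eta\big)
\]
for every matrix $B^\circ$ that has HSS rank at most $k$ on some cluster tree.
\end{theorem}

We say that a partition \emph{misclassifies at most $e$ points} if it coincides with the true partition after at most $e$ points are deleted.

\begin{theorem}\label{thm:cluster}
Let $\W$ be $\gamma$-generic data as in Section~\ref{sec:assume}, and let $N$ be an arbitrary noise matrix. Let $R=J(\W+N)$ have rank $t\le\sum_id_i$, where $J$ is a row selection or any other matrix with $m$ columns. Let $\Delta>0$ satisfy
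\[
\Delta\ \ge\ \Big(\sum_id_i-t\Big)+\gamma^{-2}\|R^\dagger JN\|_F^2 .
\]
There is an efficient algorithm that, given $R^\dagger R$, $\gamma$, $\theta$, and $\Delta$, finds a partition that misclassifies at most a fraction
\[
O\Big(\log^{5/4}n\ \log(2/\gamma)\,\sqrt{\Delta/(\theta n)}\Big)
\]
of the points.
\end{theorem}

The algorithm is not told the number of subspaces. When the cluster sizes are proportional to the dimensions, $\theta n=\sum d_i$. Each dimension lost to dependence, or to a missing row, adds one unit to $\Delta$. Treating the same loss as noise would cost $\gamma^{-2}$ units.

\section{Special Cases}\label{sec:cases}

\subsection{Independent Subspaces}

If the subspaces are independent, $N=0$, and $t=\rank\W$, then $\Delta$ may be taken arbitrarily small. Theorem~\ref{thm:cluster} then gives the exact clusters, in agreement with \cite[Theorem 2]{AHKS}.

\subsection{Dependent Subspaces with Perturbed Data}

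The next statement allows the points to be placed adversarially, for instance in tight clumps, up to a very small jitter within each subspace.

\begin{corollary}\label{cor:smooth}
Let $S_1,\dots,S_M$ be any nontrivial real subspaces, let $r=\dim\sum_iS_i$, and suppose that $|A_i|/d_i\ge4$ does not depend on $i$. For $j\in A_i$, let $w_j=u_j+\varsigma g_j$. Here $u_j$ is any point of the unit ball of $S_i$, the $g_j$ are independent standard Gaussian vectors in $S_i$, and $0<\varsigma\le1$. With probability at least $1-2/n$, the algorithm of Theorem~\ref{thm:cluster}, applied to $\W^\dagger\W$, misclassifies at most a fraction
\[
O\Big(\log^{5/4}n\ \log(n/\varsigma)\,\sqrt{1-r/\textstyle\sum_id_i}\Big)
\]
of the points.
\end{corollary}

\subsection{Graphs and Rectangular Matrices}

Without the term $L$, the problem in Theorem~\ref{thm:flat} is balanced partitioning of the graph with weights $|B_{ij}|^2+|B_{ji}|^2$. Logarithmic losses occur already there \cite{KNS}, and constant factors for balanced separators are excluded by the small-set expansion hypothesis \cite{RST}. The graph analogue of Theorem~\ref{thm:tree} is the deletion of edges to reach small treewidth \cite{BRU}.

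For a rectangular matrix $Y$, such as the CUR coefficient matrix $U^\dagger R$, one may apply Theorem~\ref{thm:flat} to $\left[\begin{smallmatrix}0&Y\\0&0\end{smallmatrix}\right]$. This partitions the rows and columns of $Y$ jointly.

\section{Proofs}\label{sec:proofs}

\subsection{Some Useful Lemmata}

The first lemma differentiates mutual information with respect to the noise level, as in the de Bruijn and I-MMSE identities \cite{GSV}.

\begin{lemma}\label{lem:valid}
For every form $K$ and every $A\subset V$, we have $\cut_{G(K)}(A)\le\frac12\mu_K(A)$.
\end{lemma}

\begin{proof}
Let $Q=(K+uI)^{-1}$. Block inversion gives $(K_A+uI)^{-1}=Q_A-Q_{A,A^c}Q_{A^c}^{-1}Q_{A^c,A}$, and likewise for $A^c$. Therefore
\begin{align*}
-\frac d{du}\mu_{K+uI}(A)&=\tr Q-\tr(K_A+uI)^{-1}-\tr(K_{A^c}+uI)^{-1}\\
&=\tr(Q_{A,A^c}Q_{A^c}^{-1}Q_{A^c,A})+\tr(Q_{A^c,A}Q_A^{-1}Q_{A,A^c})\ \ge\ 2u\|Q_{A,A^c}\|_F^2,
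\end{align*}
because $Q\preceq u^{-1}I$. Integrate over $u>0$ and use $\mu_{K+uI}(A)\ge0$.
\end{proof}

For an item $i$, let $\lambda_i(K)$ be the trace of the diagonal block of $\log K$ belonging to $i$. Thus $\sum_i\lambda_i(K)=h(V)$. Given $V=X\sqcup Y$, put $Q(a,b)=(K+a\Pi_X+b\Pi_Y)^{-1}$ and define a bipartite graph by
\begin{equation}\label{eq:split}
H^{X,Y}_{ij}=\iint_{0<a<b}\|Q(a,b)_{ij}\|_F^2\,da\,db\qquad(i\in X,\ j\in Y).
\end{equation}

\begin{lemma}\label{lem:split}
In $H^{X,Y}$, an item $i\in X$ has degree $\lambda_i(K_X)-\lambda_i(K)$, and an item $j\in Y$ has degree $\lambda_j(K)-\lambda_j(K_{Y|X})$. If $K$ has condition number at most $\kappa$, then for all $A\subset V$,
\[
\cut_{H^{X,Y}}(A)\le\tfrac92\log(2\kappa)\,\mu_K(A).
\]
\end{lemma}

\begin{proof}
Since $\partial_bQ=-Q\Pi_YQ$, we have $\partial_b\tr Q_{ii}=-\sum_{j\in Y}\|Q_{ij}\|_F^2$. Also $Q(a,b)_X\to(K_X+aI)^{-1}$ as $b\to\infty$. Integrating in $b$ first, the degree of $i\in X$ is
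\[
\int_0^\infty\Big(\tr\big((K+aI)^{-1}\big)_{ii}-\tr\big((K_X+aI)^{-1}\big)_{ii}\Big)da=\lambda_i(K_X)-\lambda_i(K).
\]
Here we used $\log K=\int_0^\infty\big((1+a)^{-1}I-(K+aI)^{-1}\big)da$. Integrating in $a$ first, the degree of $j\in Y$ is $\int_0^\infty(\tr Q(0,b)_{jj}-\tr Q(b,b)_{jj})\,db$. This has the stated value because $Q(0,b)_Y=(K_{Y|X}+bI)^{-1}$.

The graph is unchanged when $K$ is multiplied by a scalar, so assume $I\preceq K\preceq\kappa I$. Put $z=a/b$ and $U_z=\Pi_X+\sqrt z\,\Pi_Y$. Then $Q(a,b)=U_z(U_zKU_z+aI)^{-1}U_z$, and the substitution $b=a/z$ gives
\begin{equation}\label{eq:super}
H^{X,Y}_{ij}=\int_0^1G(U_zKU_z)_{ij}\,\frac{dz}z\qquad(i\in X,\ j\in Y).
\end{equation}
Let $z_0=(2\kappa)^{-7}$. By Lemma~\ref{lem:valid} and the invariance of $\mu_K$ under rescaling, the range $z\ge z_0$ contributes at most $\frac72\log(2\kappa)\mu_K(A)$ to the cut.

For the range $a<z_0b$, use the identity
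\[
\Pi_X(Q\Pi_A-\Pi_AQ)\Pi_Y=\Pi_XQ\,(\Pi_AK-K\Pi_A)\,Q\Pi_Y .
\]
The squared Frobenius norm of the left side is the sum of $\|Q_{ij}\|_F^2$ over the pairs $i\in X$, $j\in Y$ separated by $A$. On the right, $\|\Pi_AK-K\Pi_A\|_F^2\le2\kappa^2\mu_K(A)$ by \eqref{eq:crude}, and $\|Q\|\le(1+a)^{-1}$. Moreover
\begin{equation}\label{eq:decay}
b\,Q\Pi_Y=(I-QK)\Pi_Y,
\end{equation}
so $\|Q\Pi_Y\|\le\min\{1,2\kappa/b\}$. Since $\int_0^{y}(1+a)^{-2}da=y/(1+y)\le\frac12\sqrt y$, this range contributes at most
\[
\kappa^2\mu_K(A)\sqrt{z_0}\int_0^\infty\sqrt b\,\min\Big\{1,\frac{4\kappa^2}{b^2}\Big\}db=\tfrac23(2\kappa)^{7/2}\sqrt{z_0}\,\mu_K(A)=\tfrac23\mu_K(A).
\]
Finally, $\frac23<\log2\le\log(2\kappa)$.
\end{proof}

The next two lemmata turn cuts into a matrix decomposition. A \emph{splitting process} maintains a partition of $V$ and a form $K^C$ on each part $C$, starting from $K^V=K$. A step divides a part as $C=X\sqcup Y$ and sets
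\[
K^X=(K^C)_X,\qquad K^Y=(K^C)_{Y|X}.
\]
The \emph{cost} of the step is $\mu_{K^C}(X)$. No $K^C$ has a larger condition number than $K$. By \eqref{eq:chain}, at every stage
\begin{equation}\label{eq:superadd}
\sum_C\mu_{K^C}(A\cap C)\le\mu_K(A)\qquad\text{for all }A\subset V.
\end{equation}
We compare forms through the Bhattacharyya, or S-, divergence (see \cite{Sra}):
\[
\dv(K,K')=\log\det\frac{K+K'}2-\frac12\log\det K-\frac12\log\det K'.
\]

\begin{lemma}\label{lem:div}
If a splitting process has total cost $\Gamma$ and ends with $K'=\bigoplus_CK^C$, then $\dv(K,K')\le\Gamma$.
\end{lemma}

\begin{proof}
Consider one step $V=X\sqcup Y$ and any $\Omega=\Omega_X\oplus\Omega_Y\succeq0$. Write $K_Y=K_{Y|X}+FF^*$. Then
\[
\log\det(K_Y+\Omega_Y)-\log\det(K_{Y|X}+\Omega_Y)=\log\det\big(I+F^*(K_{Y|X}+\Omega_Y)^{-1}F\big).
\]
The right side is largest at $\Omega_Y=0$, where it equals $\mu_K(X)$. Together with Fischer's inequality, this gives
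\[
\log\det(K+\Omega)\le\log\det(K_X+\Omega_X)+\log\det(K_{Y|X}+\Omega_Y)+\mu_K(X).
\]
Apply this at every step, taking for $\Omega$ the restriction of $K'$ to the part being divided. The result is $\log\det(K+K')\le\log\det(2K')+\Gamma$. Each step preserves the product of the determinants, so $\det K'=\det K$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that a splitting process started from $\cK(B)$ has total cost $\Gamma$ and ends with the partition $\cC$. Write $K'=\bigoplus_CK^C$ in $n\times n$ blocks $K'_{11},K'_{12},K'_{21},K'_{22}$, in the coordinates of the lift, and put $D'=K'_{21}(K'_{11})^{-1}$. Then $D'$ is block diagonal for $\cC$, and
\[
B=D'+L'+E'\qquad\text{with}\qquad\rank L'\le7\Gamma,\quad\|E'\|_F^2\le24\Gamma .
\]
\end{lemma}

\begin{proof}
Each of the four blocks of $K'$ is block diagonal for $\cC$, and hence so is $D'$. Block elimination gives $K'=T_{D'}\diag(\Sigma_1,\Sigma_2)T_{D'}^*$ with $\Sigma_1,\Sigma_2\succ0$. Put $F=B-D'$, so that $T_B=T_{D'}T_F$. Then
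\[
\det(\cK(B)+K')=\det\begin{bmatrix}I+\Sigma_1&F^*\\F&I+\Sigma_2+FF^*\end{bmatrix}=\det(I+\Sigma_1)\det(I+\Sigma_2)\det(I+\tilde F\tilde F^*),
\]
where $\tilde F=(I+\Sigma_2)^{-1/2}F(I+\Sigma_1^{-1})^{-1/2}$. Since $\det\cK(B)=1$, Lemma~\ref{lem:div} gives
\[
\Gamma\ge\Gamma_0+\ell(\tilde F),\qquad\Gamma_0=\sum_p\log\frac{1+p}{2\sqrt p},
\]
where $p$ runs over the eigenvalues of $\Sigma_1$ and $\Sigma_2$. Every term of $\Gamma_0$ is nonnegative, and a term with $p\notin[\frac13,3]$ exceeds $\log(2/\sqrt3)>\frac17$.

Let $P_1,P_2$ be the spectral projections of $\Sigma_1,\Sigma_2$ for $[\frac13,3]$. Then $F-P_2FP_1$ has rank at most $7\Gamma_0$, and
\[
P_2FP_1=\big(P_2(I+\Sigma_2)^{1/2}\big)\,\tilde F\,\big((I+\Sigma_1^{-1})^{1/2}P_1\big),
\]
where each outer factor has norm at most $2$. Split the singular values of $\tilde F$ at $1$. By \eqref{eq:soft}, this writes $\tilde F=F_1+F_2$ with $\rank F_1+\|F_2\|_F^2\le\ell(\tilde F)/\log2$. Let $E'$ be the contribution of $F_2$ to $P_2FP_1$, and let $L'=F-E'$. The bounds follow from $1/\log2<7$ and $16/\log2<24$.
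\end{proof}

A \emph{random union} of a partition includes each part independently with probability $1/2$.

\begin{lemma}\label{lem:union}
If $Z$ is a random union of the partition $\cA$ and $C\ne\emptyset$, then
\[
\E\,\frac{|C\cap Z|\,|C\setminus Z|}{|C|}\ge\frac14\Big(|C|-\max_{A\in\cA}|A\cap C|\Big).
\]
\end{lemma}

\begin{proof}
The numerator has mean $\frac14(|C|^2-\sum_A|A\cap C|^2)$, and $\sum_A|A\cap C|^2\le|C|\max_A|A\cap C|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:interp}}

Define a graph $\vec H(K)$ recursively. It is empty if there is one item. Otherwise let $X$ be the first $\lceil n/2\rceil$ items, let $Y$ be the rest, and put
\[
\vec H(K)=H^{X,Y}+\vec H(K_X)+\vec H(K_{Y|X}).
\]
We claim that for every $i$,
\begin{equation}\label{eq:flow}
\sum_{j>i}\vec H(K)_{ij}-\sum_{j<i}\vec H(K)_{ij}=h(\{1,\dots,i\})-h(\{1,\dots,i-1\})-\lambda_i(K).
\end{equation}
For one item both sides vanish. In general, the increments of $h$ along the ordering are the same for $K$ as for $K_X$ and $K_{Y|X}$. By Lemma~\ref{lem:split}, the graph $H^{X,Y}$ contributes $\lambda_i(K_X)-\lambda_i(K)$ to the left side if $i\in X$, and $\lambda_i(K_{Y|X})-\lambda_i(K)$ if $i\in Y$. So \eqref{eq:flow} follows by induction.

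Let $A$ be an initial segment. Summing \eqref{eq:flow} over $A$ gives $\cut_{\vec H(K)}(A)=h(A)-\sum_{i\in A}\lambda_i(K)$. The same construction for the reversed ordering gives a graph whose cut at $A$ is $h(A^c)-\sum_{i\notin A}\lambda_i(K)$. Let $H$ be the sum of the two graphs. Then $\cut_H(A)=\mu_K(A)$.

For arbitrary $A$, Lemma~\ref{lem:split} and \eqref{eq:chain} show that each of the $\lceil\log_2n\rceil$ levels of each recursion contributes at most $\frac92\log(2\kappa)\mu_K(A)$. This gives the factor $\beta$. Formula \eqref{eq:super} exhibits $H$ as a superposition of similarity graphs, each restricted to the edges between the two halves.

It remains to compute \eqref{eq:split}. Scale so that $I\preceq K\preceq\kappa I$. By \eqref{eq:decay}, $\|Q_{X,Y}\|\le\kappa/((1+a)b)$, so the region $b>b_0$ contributes at most $2\kappa^2/b_0$ to each weight. Cover the remaining region by $O(\log^2b_0)$ boxes on which $1+a$ and $1+b$ each vary by a factor of $2$. On each box, the Neumann series for $Q(a,b)$ about the upper corner converges with ratio at most $1/2$. Its truncations are polynomials in $a$ and $b$, and these can be integrated exactly. \qed

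\subsection{Proof of Proposition \ref{prop:cut}}

By \eqref{eq:crude}, $\Phi(K)=0$ exactly when $K$ is block diagonal for a nontrivial partition, and this is detected by connected components. Otherwise $|\log\Phi(K)|$ is polynomially bounded in the input length. It therefore suffices to do the following: given $\phi\ge4\beta\zeta\Phi(K)$, find a set $X$ with $\mu_K(X)<\phi|X||X^c|$. Starting from any cut, we then repeatedly ask to halve the best ratio found so far. The first failure shows that this ratio is less than $8\beta\zeta\Phi(K)$.

Let $\mathcal X$ be the convex set of semimetrics of negative type with $\sum_{i<j}x_{ij}=1$, with the inner product $\langle g,x\rangle=\sum_{i<j}g_{ij}x_{ij}$. Let $A$ attain $\Phi(K)$. Let $x^\circ\in\mathcal X$ equal $1/(|A||A^c|)$ on the pairs separated by $A$, and $0$ on the others.

Given $x\in\mathcal X$, take $f$ from Theorem~\ref{thm:arv} and order the items by $f$. If an initial segment has ratio less than $\phi$, stop. Otherwise take $H$ from Theorem~\ref{thm:interp} for this ordering, and put $g_{ij}=\min\{H_{ij}/\phi,n^2\}$. Every initial segment $X$ has $\cut_g(X)\ge|X||X^c|$, whether or not one of its edges is truncated. Integrating over the level sets of $f$ gives
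\[
\langle g,x\rangle\ge\sum_{i<j}g_{ij}|f_i-f_j|\ge\sum_{i<j}|f_i-f_j|\ge\frac1\zeta,\qquad\text{while}\qquad\langle g,x^\circ\rangle\le\frac{\beta\Phi(K)}\phi\le\frac1{4\zeta}.
\]
Replace $x$ by the Euclidean projection of $x-g/(2\zeta n^6)$ onto $\mathcal X$, which is found by semidefinite programming. Since $\langle g,x-x^\circ\rangle\ge1/(2\zeta)$ and $\langle g,g\rangle\le n^6$, the squared distance to $x^\circ$ drops by at least $1/(4\zeta^2n^6)$. It is initially at most $2$, so the procedure stops after at most $8\zeta^2n^6$ updates. The unused margin $1/(4\zeta)$ in the inner product absorbs the errors of computing to polynomially many bits. \qed

\subsection{Proof of Theorem \ref{thm:flat}}

We may assume that $k\le n$, and that $\|E\|_F^2\le n$, since $D=L=0$ is always allowed. Put $\tau=\|E\|_F^2+\eta$, and let $\eps$ be the power of two with
\[
\eps^2\le\frac{\tau}{k\Lambda}<4\eps^2 .
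\]
There are $O(\Lambda)$ possible values of $\eps$, and the algorithm tries them all. Let $K=\cK(B/\eps)$. Since $\eps^{-2}\le4n\Lambda/\eta$, both $\log(1+\eps^{-2})$ and the logarithm of the condition number of $K$ are $O(\Lambda)$. So Proposition~\ref{prop:cut} applies to every form below with $\alpha=O(\Lambda\log^{3/2}n)$.

Run a splitting process from $K$. As long as a part $C$ has more than $(1+\xi)s$ items, divide it along the cut that Proposition~\ref{prop:cut} returns for $K^C$.

To bound the cost, let $Z$ be a random union of the partition belonging to $D$, and put $\omega(C)=\E\,\mu_{K^C}(Z\cap C)$. The matrix $D$ vanishes across $Z$, so \eqref{eq:lift} and \eqref{eq:soft} give
\[
\omega(V)\le2k\log(1+\eps^{-2})+\eps^{-2}\|E\|_F^2=O(k\Lambda).
\]
If $|C|>(1+\xi)s$, then $|C|-s\ge\xi|C|/2$. Lemma~\ref{lem:union} then gives $\E|C\cap Z||C\setminus Z|\ge\xi|C|^2/8$, so $\Phi(K^C)\le8\omega(C)/(\xi|C|^2)$. The step $C=X\sqcup Y$ therefore costs at most
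\[
\frac{8\alpha}\xi\,\omega(C)\,\frac{\min\{|X|,|Y|\}}{|C|}\le\frac{8\alpha}\xi\,\omega(C)\log\frac{|C|}{\max\{|X|,|Y|\}}.
\]
By \eqref{eq:chain}, $\omega(X)+\omega(Y)\le\omega(C)$. By induction, all the steps inside $C$ together cost at most $(8\alpha/\xi)\,\omega(C)\log|C|$. The total cost is thus
\[
\Gamma=O(\xi^{-1}\Lambda\log^{5/2}n)\cdot k\Lambda .
\]

Apply Lemma~\ref{lem:round} to $B/\eps$ and put $\hat D=\eps D'$. Then $B-\hat D$ is within squared distance $24\Gamma\eps^2\le\rho\tau$ of a matrix of rank at most $7\Gamma\le\rho\Lambda k$, for a suitable constant in $\rho$. Let $\hat L$ be a truncated SVD of $B-\hat D$ with rank at most $\rho\Lambda k$. Every trial value of $\eps$ gives an output that obeys the bounds on size and rank, and the algorithm returns the one with the least error. \qed

\subsection{Proof of Theorem \ref{thm:tree}}

Let $A\subset V$ have at least two items. Walk down the tree of $B^\circ$, always into a child that contains at least as much of $A$ as its sibling. Stop at the first node $Z$ with $|Z\cap A|\le\frac23|A|$. Then also $|A\setminus Z|\le\frac23|A|$. So $B^\circ_{A,A}$ is a block diagonal matrix with parts of size at most $\frac23|A|$, plus a matrix of rank at most $2k$.

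Apply Theorem~\ref{thm:flat} to $B_{A,A}$ with $s=\frac23|A|$, $\xi=\frac18$, rank $2k$, and accuracy $\eta/n$. The resulting parts have size at most $\frac34|A|$. They can be grouped into two sets $X,Y$ of size at most $\frac34|A|$: let $X$ be a part of size at least $\frac14|A|$ if there is one, and otherwise add parts to $X$ until it reaches that size. Define $\hat B_{X,Y}=\hat L_{X,Y}$ and $\hat B_{Y,X}=\hat L_{Y,X}$. These blocks have rank $O(k\Lambda^2\log^{5/2}n)$. Because $\hat D$ vanishes on them, their squared error is at most
\[
O(\Lambda\log^{5/2}n)\,\big(\|(B-B^\circ)_{A,A}\|_F^2+\eta/n\big).
\]

Start with $A=V$, recurse on $X$ and $Y$, and put $\hat B_{ii}=B_{ii}$. The tree has depth $O(\log n)$, and the nodes at each depth are disjoint. Summing over the nodes gives the error bound. For a node $A$, each of $\hat B_{A,A^c}$ and $\hat B_{A^c,A}$ is made of submatrices of $O(\log n)$ of the blocks above. This gives the rank bound. \qed

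\subsection{Proof of Theorem \ref{thm:cluster}}

Put $B=R^\dagger R$, $\delta=\sum d_i-t$, and $\nu=\|R^\dagger JN\|_F$. Let $P=\bigoplus_i\W_{A_i}^\dagger\W_{A_i}$. This is an orthogonal projection of rank $\sum d_i$, and it is block diagonal for the true partition $\cA$.

\emph{Structure of $B$.} Since $\W P=\W$, we have $B(I-P)=R^\dagger JN(I-P)$, and so $\|(I-P)B\|_F\le\nu$. Choose an orthogonal projection $P'\preceq P$ of rank $t$ whose range contains that of $PB$. Then $P'B=PB$. As $B$ and $P'$ are projections of equal rank, $\|B-P'\|_F^2=2\|(I-P')B\|_F^2\le2\nu^2$. Hence
\begin{equation}\label{eq:sim}
B=P+L+E,\qquad\rank L=\delta,\qquad\|E\|_F^2\le2\nu^2 .
\end{equation}

\emph{Dividing a cluster creates rank.} Let $A_i=X\sqcup Y$ with $1\le|X|\le|Y|$, and put $q=\min\{d_i,\lceil|X|/2\rceil\}$. Then $q\ge2\theta|X|$, because $d_i\ge\theta|A_i|$ and $\theta\le\frac14$. Let the rows of $F$ be an orthonormal basis of the row space of $\W_{A_i}$, and let $F_X,F_Y$ be its column blocks. Genericity gives $\sigma_q(F_X)\ge\gamma$, and also $\sigma_{d_i}(F_Y)\ge\gamma$ since $|Y|\ge2d_i$.

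We have $F_XF_X^*+F_YF_Y^*=I$. The nonzero squared singular values of $P_{X,Y}=F_X^*F_Y$ are therefore the nonzero numbers $p(1-p)$, where $p$ runs over the eigenvalues of $F_XF_X^*$. At least $q$ of these eigenvalues lie in $[\gamma^2,1-\gamma^2]$, and for them $p(1-p)\ge\gamma^2/2$. Put $\eps=\gamma/3$. Summing over the clusters, for every $Z\subset V$,
\begin{equation}\label{eq:cohesion}
\#\{j:\sigma_j(P_{Z,Z^c}/\eps)\ge2\}\ \ge\ 2\theta\sum_i\frac{|A_i\cap Z|\,|A_i\setminus Z|}{|A_i|}.
\end{equation}

\emph{The algorithm.} Put $\Lambda_0=\log(2/\gamma)$ and $K=\cK(B/\eps)$, so that $\alpha=O(\Lambda_0\log^{3/2}n)$. Fix $\phi>0$. We run a splitting process with a threshold rule, in the manner of Kannan, Vempala, and Vetta \cite{KVV}. For each part $C$ with at least two items, compute the cut $C=X\sqcup Y$ of Proposition~\ref{prop:cut}, and make the step if its cost is at most $\alpha\phi|X||Y|/|C|$. An item lies on the smaller side at most $\log_2n$ times, so the total cost satisfies $\Gamma\le\alpha\phi n\log_2n$. Every part $C$ of the final partition $\cC$ satisfies
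\begin{equation}\label{eq:final}
\mu_{K^C}(X)\ge\phi\,|X|\,|C\setminus X|/|C|\qquad\text{for all }X\subset C .
\end{equation}

\emph{Counting errors.} Put
\[
e_1=\sum_{C\in\cC}\Big(|C|-\max_i|C\cap A_i|\Big),\qquad e_2=\sum_i\Big(|A_i|-\max_{C\in\cC}|C\cap A_i|\Big).
\]
Delete from every part of either partition the points outside one largest intersection with a part of the other. The two partitions then coincide, so at most $e_1+e_2$ points are misclassified.

Let $Z$ be a random union of $\cA$. Lemma~\ref{lem:union}, \eqref{eq:final}, and \eqref{eq:superadd} give the first inequality below, and \eqref{eq:sim}, \eqref{eq:lift}, and \eqref{eq:soft} give the second:
\[
\tfrac14\phi e_1\le\E\,\mu_K(Z)\le2\delta\log(1+\eps^{-2})+2\eps^{-2}\nu^2=O(\Lambda_0\Delta).
\]
Now let $Z$ be a random union of $\cC$. By Lemma~\ref{lem:round} and \eqref{eq:sim}, $P_{Z,Z^c}/\eps$ is a matrix of rank at most $7\Gamma+\delta$ plus a matrix of squared Frobenius norm at most $48\Gamma+36\gamma^{-2}\nu^2$. It therefore has at most $19\Gamma+9\Delta$ singular values of size at least $2$. By \eqref{eq:cohesion} and Lemma~\ref{lem:union}, $\frac12\theta e_2\le19\Gamma+9\Delta$. Altogether,
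\[
e_1+e_2=O\Big(\frac{\Lambda_0\Delta}\phi+\frac{\Lambda_0\phi n\log^{5/2}n}\theta+\frac\Delta\theta\Big).
\]
Take $\phi$ within a factor of two of $(\Delta\theta/(n\log^{5/2}n))^{1/2}$. The theorem is trivial if $\Delta>\theta n$. Otherwise the last term is at most $\sqrt{\Delta n/\theta}$, and dividing by $n$ gives the claim. \qed

\subsection{Proof of Corollary \ref{cor:smooth}}

Put $y=\varsigma/(16n^5)$. Suppose that $\sigma_q(\W_X)\le y$ for some nonempty $X\subset A_i$, where $q=\min\{d_i,\lceil|X|/2\rceil\}$. By \cite{DRVW}, there are $q-1$ columns of $\W_X$ such that projecting onto their span leaves squared Frobenius error at most $q\sum_{j\ge q}\sigma_j(\W_X)^2\le n^2y^2$. So the other columns of $\W_X$, at least $|X|/2$ in number, are all within $ny$ of that span.

Fix $X$ and the $q-1$ columns, and condition on those columns. Their span is a proper subspace of $S_i$. The other columns are independent, and each is within $ny$ of the span with probability at most $ny/\varsigma=(4n^2)^{-2}$. For $|X|=x$ there are at most $(2n)^x$ choices, so the total probability is at most $\sum_{x\ge1}(2n)^{-x}\le1/n$.

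Also $\E\|\W\|_F^2\le2n^2$, so $\|\W\|\le2n^2$ with probability at least $1-1/n$. The data are then $\gamma$-generic with $\gamma=\varsigma/(32n^7)$. Apply Theorem~\ref{thm:cluster} with $J=I$, $N=0$, $\theta n=\sum d_i$, and $\Delta=\sum d_i-r$. If this last number is zero, use a sufficiently small positive $\Delta$ instead. \qed

\section{The Algorithm}\label{sec:alg}

For reference, these are the steps behind Theorem~\ref{thm:flat}. They are repeated for each trial value of $\eps$.

\begin{enumerate}
\item Form the lift $\cK(B/\eps)$, and start with the single part $V$.
\item For a part that is too large, alternate between two operations: order its items using the current semimetric, and update the semimetric using the similarity graph of Theorem~\ref{thm:interp} for that ordering. Keep the best initial segment seen.
\item Divide the part there. Give one side the principal submatrix and the other the Schur complement. Return to step 2 until all parts are small enough.
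\item Compute $\hat D=\eps K'_{21}(K'_{11})^{-1}$ from the final forms, and obtain $\hat L$ from a truncated SVD of $B-\hat D$.
\end{enumerate}

For subspace clustering one takes $B=R^\dagger R$ and $\eps=\gamma/3$, replaces the size test by the threshold $\phi$, and omits step 4. The running times are polynomials of high degree, and we report no experiments.

\section{Concluding Remarks}\label{sec:end}

The proposal of \cite{AHKS} to combine many CUR similarity matrices has a worst-case justification when the matrices are reweighted adaptively. Their cuts then measure the numerical rank of off-diagonal blocks. This is enough to find hidden blocks and hidden hierarchies in an arbitrary matrix, up to polylogarithmic losses.

\medskip
\noindent\underline{Limitations}
\begin{itemize}
\item Theorem~\ref{thm:cluster} is informative only when the overlap is at most an inverse polylogarithmic fraction of $\theta n$. In general it bounds the number of errors and does not give exact recovery.
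\item The graphs used here differ from the entrywise median over uniformly chosen rows in \cite{AHKS}. We prove nothing about that particular heuristic.
\end{itemize}

\noindent\underline{Future Directions}
\begin{itemize}
\item The losses in Theorems~\ref{thm:flat} and~\ref{thm:tree} grow with $\log(1/\eta)$. Our proofs do not decide whether losses polylogarithmic in $n$ alone are possible.
\item It would be useful to have versions in the spectral norm, and versions that access $B$ only through a few matrix--vector products.
\end{itemize}

\end{document}
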